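# Integrality Gap and Approximation Guarantee Below Two for the Metric k-Vertex Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph on $n>k$ vertices with metric edge costs, we study the problem of finding a cheapest $k$-vertex connected spanning subgraph. For $k=2$, a spanning tree and a $T$-join give a $\frac32$-approximation algorithm. To our knowledge, no guarantee below 2 has been published for any $k\ge3$, and the best one for general $k$ is $2+\frac{k-1}{n}$. We show that, for all $k\ge3$ and $n>k$, the integrality gap of the standard linear programming relaxation is at most $2-\varepsilon_k$, where $\varepsilon_k=10^{-5}k^{-10}$. We also give a deterministic algorithm with this guarantee. It runs in polynomial time even when $k$ is part of the input.

## 1 Introduction

A network can fail at its centres as well as along its links. When only links fail, a designer may protect a route by building it several times. Boyd and Cameron [2] use this freedom: they take several copies of a spanning tree and of a $T$-join, and compare each with the linear programming relaxation. The $T$-join obeys a bound half as large as that of the tree, and this brings their guarantee below 2 for uniform requirements.

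Parallel links give no protection against the loss of a centre. For connectivity two, the tree and the $T$-join can be shortcut into a network that survives such a loss [7, 2]. For higher connectivity, the optimum can already increase when parallel links are forbidden [2, Section 6], so shortcutting alone cannot work. We show that the saving offered by a $T$-join can nevertheless be exploited at every level of vertex connectivity.

### 1.1 The Metric kVC Problem

A graph with more than $k$ vertices is *$k$-vertex connected* if it stays connected after the removal of any set of fewer than $k$ vertices. Let $G=(V,E)$ be a complete graph on $n>k$ vertices, with non-negative costs $c$ satisfying the triangle inequality. Problem *metric kVC* asks for a minimum cost $k$-vertex connected spanning subgraph of $G$.

For disjoint $A,W\subset V$, let $x(A,W)$ be the sum of $x_e$ over the edges between $A$ and $W$. The standard linear programming (LP) relaxation, based on the set pairs of Frank and Jordán [5], is

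$$
\begin{aligned}
\text{minimize}\quad & cx\\
\text{subject to}\quad & x(A,W)\ge k-|V\setminus(A\cup W)| &&\text{for all disjoint nonempty }A,W\subset V,\\
&0\le x_e\le1 &&\text{for all }e\in E.
\end{aligned}\tag{1}
$$

Its *integrality gap* is the supremum of the ratio between the optimal values of metric kVC and of LP (1).

Frederickson and Ja'Ja' [7] gave a $\frac32$-approximation algorithm for $k=2$ in 1982. For general $k$, Khuller and Raghavachari [9] obtained the guarantee $2+\frac{2(k-1)}n$. Kortsarz and Nutov [10] improved it to $2+\frac{k-1}n$; see the summary in [12]. For $k=3$, the guarantee 2 holds for arbitrary costs [1].

We prove that, for every $k\ge3$ and $n>k$, both the integrality gap and the approximation guarantee for metric kVC are at most

$$2-\varepsilon_k,\qquad \varepsilon_k=10^{-5}k^{-10}.$$

The improvement is small and depends on $k$. We have not tried to optimize it.

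### 1.2 Related Problems and Overview

For edge connectivity with multi-edges allowed, the bounds in [2] have been improved for larger $k$. Kumar and Swamy [11] obtain $1+\frac2k$ for even $k$ and $1+\frac3k$ for odd $k$. Without multi-edges, Hommelsheim and Kollenberg [8] go below 2 for 2-edge connectivity when the costs have bounded aspect ratio. Like us, they measure the saving available to a 2-approximation algorithm, and use a second construction when that saving is small.

We start from the directed construction of Khuller and Raghavachari [9]. We also use the tour of Christofides [3], the $T$-join bound of Wolsey [15] in the form given in [2, Lemma 2], and the greedy selection of disjoint balls familiar from facility location [14].

The main new step is to show that either the directed solution can be improved by local exchanges, or it has a rigid form. In that form, every vertex either has $k-1$ very close neighbours, on average, or lies in a small cluster through which no other vertex is routed. A tour can then replace part of the directed solution without sharing vertices with the remaining routes.

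Section 2 gives the background. Section 3 constructs four feasible subgraphs. Section 4 shows that one of them meets the bound and states the algorithm.

## 2 T-joins, Arborescences, and Rooted Connectivity

Throughout, $k\ge3$, $x$ is an optimal solution of LP (1), and $L=cx$. For $S\subset V$, $\delta(S)$ is the set of edges with exactly one end in $S$. Each edge $uv$ gives two arcs $(u,v)$ and $(v,u)$, both of cost $c_{uv}$. We put $c_{vv}=0$ and $a^+=\max\{a,0\}$.

The first two results can be found in [13].

**Theorem 1 (Edmonds and Johnson)** *Let $T\subseteq V$ have even size. If $z\ge0$ and $z(\delta(S))\ge1$ whenever $|S\cap T|$ is odd, then some edge set whose odd degree vertices are exactly $T$ (a $T$-join) costs at most $cz$.*

Taking $z=x/k$ and shortcutting, every even set $T$ has a perfect matching of cost at most $L/k$.

**Theorem 2 (Edmonds)** *If at least $k$ arcs of a digraph enter every nonempty set that avoids a given root, then the digraph has $k$ arc-disjoint spanning arborescences with that root.*

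Fix $R\subset V$ with $|R|=k$. An *$R$-pair* $(A,Z)$ consists of disjoint vertex sets with $\emptyset\ne A\subseteq V\setminus R$. An arc *enters* it if its head is in $A$ and its tail is outside $A\cup Z$. Let $\delta^-(A,Z)$ be the set of these arcs. A vector $y\ge0$ on the arcs is *feasible* if

$$y(\delta^-(A,Z))+|Z|\ge k\tag{2}$$

for every $R$-pair. An arc set is feasible if its incidence vector is.

**Theorem 3 (Frank and Tardos [6]; see also [4])** *For any non-negative arc costs, a minimum cost feasible arc set can be found in polynomial time. Its cost equals the minimum cost of a feasible vector $y$ with $0\le y\le1$.*

The theorem is usually stated for $k$ internally disjoint paths from one root to every vertex. To get the form above, add a new root with zero-cost arcs to $R$, and give cost zero to the arcs within $R$. These arcs satisfy every constraint whose set $A$ meets $R$.

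Let $E(R)$ be the set of edges within $R$. The edges underlying a feasible arc set, together with $E(R)$, form a $k$-vertex connected graph. Indeed, remove a set $Z$ with $|Z|<k$. Then $R\setminus Z$ is a nonempty clique, and a component $A$ avoiding it would violate (2).

**Lemma 1** *Let $F\supseteq E(R)$ be an edge set and let $y\ge0$ be a vector on the arcs. Suppose that (2) holds for every $R$-pair $(A,Z)$ such that no edge of $F$ joins $A$ to $V\setminus(A\cup Z)$. Then, given $F$, we can find in polynomial time a $k$-vertex connected spanning subgraph of cost at most*

$$c(F)+\sum_{(u,v):\,uv\notin F}c_{uv}\,y_{(u,v)}.$$

**Proof:** Let $y'$ equal 1 on both arcs of each edge of $F$, and $\min\{1,y\}$ elsewhere. We verify (2) for $y'$ by downward induction on $|Z|$. It is trivial for $|Z|\ge k$. If an entering arc $(u,v)$ has value 1, then

$$y'(\delta^-(A,Z))\ge1+y'(\delta^-(A,Z\cup\{u\}))\ge k-|Z|.$$

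Otherwise the hypothesis applies, and $y'=y$ on the entering arcs.

Now give cost zero to the arcs of $F$, apply Theorem 3, and add the underlying edges to $F$. ∎

We call this operation *completing* $F$.

## 3 Four k-Vertex Connected Subgraphs

### 3.1 The Directed Solution

For $v\in V$, let $\sigma(v)$ be the sum of the $k-1$ smallest edge costs at $v$, and let $d(v)$ be the largest of these costs. Thus $d(v)$ is the radius of the smallest ball about $v$ that contains $k$ vertices, and $d(u)\le c_{uv}+d(v)$.

Choose $v_0$ minimizing $\sigma$, and let $R$ consist of $v_0$ and its $k-1$ nearest vertices. Put

$$\sigma_0=\sigma(v_0),\qquad \kappa=c(E(R)),\qquad \eta=\sigma_0+\sum_{r\in R}d(r).$$

By the triangle inequality, $R$ has diameter at most $\sigma_0$, and $\kappa\le(k-1)\sigma_0$.

Let $D$ be a minimum cost feasible arc set that is minimal under inclusion. No arc of $D$ has its head in $R$. Let $P$ be the set of edges having both their arcs in $D$, and put $p=c(P)$. Let $H_1$ consist of $E(R)$ and the edges underlying $D$.

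**Lemma 2** *We have $\kappa+c(D)\le2L-\eta$. The graph $H_1$ is $k$-vertex connected, and*

$$c(H_1)\le2L-\eta-p.\tag{3}$$

**Proof:** Give each arc $(u,v)$ with $v\notin R$ the value $x_{uv}$. This vector is feasible, because $R\setminus Z\neq\emptyset$ whenever $|Z|<k$. Its cost is $2L-\sum_{r\in R}\sum_{e\in\delta(r)}c_ex_e$.

Since $x(\delta(r))\ge k$ and $x\le1$, each inner sum is at least $\sigma(r)+d(r)\ge\sigma_0+d(r)$. Theorem 3 and $\kappa\le(k-1)\sigma_0$ give the first claim. In $H_1$, each edge of $P$ is paid for only once. ∎

### 3.2 Exchanging Arcs

Call an $R$-pair *tight* if $D$ satisfies (2) for it with equality. We take intersections and unions of pairs by applying these operations to the inner sets $A$ and, separately, to the outer sets $A\cup Z$.

The number of entering arcs is submodular under these operations, as one checks arc by arc, and $|Z|$ is modular. Hence two tight pairs whose inner sets meet have a tight intersection.

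**Lemma 3** *Every $v\notin R$ has in-degree $k$ in $D$. Suppose that $w\ne v$ and $(w,v)\notin D$. Then all but at most one of the arcs $e\in D$ with head $v$ have the following property: every tight pair entered by $e$ is also entered by $(w,v)$.*

**Proof:** The in-degree is at least $k$ by (2). By minimality, each arc with head $v$ enters a tight pair. The intersection of these pairs is tight and is entered by all of these arcs. So there are at most $k$ of them.

Suppose that two of the arcs lack the stated property. Intersecting the two pairs that witness this, we get a tight pair $(A,Z)$ entered by both arcs, with $v\in A$ and $w\in A\cup Z$.

If $A\ne\{v\}$, move $v$ from $A$ to $Z$. At least two entering arcs are lost and $|Z|$ grows by one, contradicting (2).

If $A=\{v\}$, then $w\in Z$. Removing $w$ from $Z$ creates no entering arc, which again contradicts (2). ∎

Let $S$ be the set of vertices $v\notin R$ for which there is a vertex $w(v)$ with $(v,w(v))\in D$ and $(w(v),v)\notin D$. Put $\omega=\sum_{v\in S}d(v)$.

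**Lemma 4** *We can find a $k$-vertex connected spanning subgraph $H_2$ with*

$$c(H_2)\le2L-\frac{\omega}{4k}.\tag{4}$$

**Proof:** The edges $vw(v)$ form a graph with at most one cycle per component, so it can be 3-coloured. We obtain $U\subseteq S$ such that $\sum_{v\in U}d(v)\ge\omega/3$ and $w(v)\notin U$ for all $v\in U$.

For $v\in U$, let $e(v)$ be the most expensive arc with the property in Lemma 3, taking $w=w(v)$. It costs at least as much as the second most expensive of the $k$ arcs into $v$, and hence at least $d(v)$. Writing $\chi$ for incidence vectors, define

$$y=\chi^D+\frac1{k+1}\sum_{v\in U}\left(\chi^{(w(v),v)}-\chi^{e(v)}\right).$$

Tight pairs satisfy (2) by the choice of $e(v)$. For any other pair with $|Z|<k$,

$$y(\delta^-(A,Z))\ge\frac{k}{k+1}(k-|Z|+1)\ge k-|Z|.$$

Let $H_2$ be the completion of $F=E(R)\cup\{vw(v):v\in U\}$. Each edge $vw(v)$ underlies an arc of $D$, and no arc $e(v)$ lies over an edge of $F$. By Lemma 1,

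$$c(H_2)\le\kappa+c(D)-\frac{\omega}{3(k+1)}.$$

Since $3(k+1)\le4k$, Lemma 2 gives (4). ∎

### 3.3 Pendant Clusters

For a component $Q$ of $(V,P)$, let $p_Q$ be the cost of its edges. The diameter of $Q$ is at most $p_Q$. Call $Q$ a *pendant cluster*, or simply a *cluster*, if $|Q|<k$ and $Q\cap(S\cup R)=\emptyset$. The vertices in no cluster form the *core* $B$, which contains $R$.

No arc of $D$ leaves a cluster. Thus the set $D_B$ of arcs of $D$ within $B$ is feasible on the vertex set $B$.

**Lemma 5** *Let $\Delta=\sum_{v\in B}d(v)$. Then $\Delta\le k\omega+2kp+\eta$.*

**Proof:** A component $Q$ with at least $k$ vertices has a tour of cost at most $2p_Q$. Bounding $d(v)$ by the next $k-1$ edges of the tour shows that $Q$ contributes at most $2kp_Q$.

A smaller component containing some $u\in S$ contributes at most $k(d(u)+p_Q)$. The vertices of $R$ are isolated in $(V,P)$ and contribute at most $\eta$. ∎

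Let $Q=\{q_1,\dots,q_s\}$ be a cluster, with *representative* $q=q_s$. Let $(u_1,\dots,u_k)$ be a list of distinct vertices outside $Q$. The *attachment* of $Q$ to this list consists of

- all edges within $Q$;
- all edges between $Q$ and $u_1,\dots,u_{k-s}$;
- the edges $q_iu_{k-s+i}$ for $1\le i\le s$.

Each of $u_{k-1}$ and $u_k$ receives exactly one edge. Counting $(s-|A|)+(k-s)+|A|$ gives the following property.

> **(N)** In an attachment, every nonempty $A\subseteq Q$ has exactly $k$ neighbours outside $A$.

The *directed attachment* has both arcs of each edge within $Q$, and directs the other edges into $Q$. It gives each vertex of $Q$ in-degree $k$, so it has at most $k^2$ arcs.

Let $h_1,\dots,h_k$ be the $k$ core vertices nearest to $q$, at distances $t_1\le\dots\le t_k$. The *standard* attachment uses this list. Directed or not, it costs at most $a(Q)+k^2p_Q$, where

$$a(Q)=s\sum_{i\le k-s}t_i+\sum_{i>k-s}t_i\ \le\ k^2t_k.$$

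Put $\tau(h_i)=t_i$, and put $\tau(u)=t_k$ for every other $u\notin Q$. Note that $\tau(u)\le c_{qu}$ for $u\in B$.

**Lemma 6** *For every cluster $Q$, feasible vector $y$ and number $\theta\ge0$,*

$$\sum_{u\notin Q,\ v\in Q}y_{(u,v)}\,(\tau(u)-\theta)^+\ \ge\ a(Q)-k^2\theta.$$

**Proof:** Let $\mu_j=s(k-s+1-j)$ for $0\le j\le k-s$, and $\mu_j=k-j$ for $k-s\le j\le k$. The two formulas agree at $j=k-s$.

The arcs entering $Q$ from outside $Y_j=\{h_1,\dots,h_j\}$ have total value at least $\mu_j$. In the first range, sum (2) over the pairs $(\{v\},(Q\setminus\{v\})\cup Y_j)$ with $v\in Q$. In the second, use the pair $(Q,Y_j)$.

Put $\bar t_0=0$ and $\bar t_i=(t_i-\theta)^+$. The sum in the lemma is at least

$$\sum_{j=0}^{k-1}\mu_j(\bar t_{j+1}-\bar t_j)=s\sum_{i\le k-s}\bar t_i+\sum_{i>k-s}\bar t_i\ \ge\ a(Q)-k^2\theta.\qquad∎$$

Apply Lemma 6 to $D$ with $\theta=0$. At most $k^2$ arcs of $D$ enter $Q$, all from $B$, so they cost at least $a(Q)-k^2p_Q$. Therefore

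$$\kappa+c(D_B)+\sum_Q a(Q)\le2L+k^2p.\tag{5}$$

**Lemma 7** *If $v$ is in a cluster $Q$ and $u$ is in another cluster, then $c_{uv}\ge t_k-3k^2p_Q$.*

**Proof:** In $D$, replace the arcs with heads in $Q$ by the directed attachment of $Q$ to $(h_1,\dots,h_{k-1},u)$. The result is feasible. For $A\subseteq Q$ this follows from (N). For any other $A$, the arcs of $D$ entering $(A\setminus Q,Z)$ are retained, and they enter $(A,Z)$ because no arc leaves $Q$.

By the optimality of $D$,

$$a(Q)-k^2p_Q\le a(Q)-t_k+c_{qu}+k^2p_Q.$$

Now use $c_{uv}\ge c_{qu}-p_Q$. ∎

Two nearby clusters can share an edge. Using primes for the data of $Q'$, define

$$g(Q,Q')=t_k+t'_k-c_{qq'}.$$

Build a matching of clusters greedily, scanning the pairs with $g>0$ in non-increasing order of $g$. Let $\gamma$ be its total weight.

**Lemma 8** *We can find a $k$-vertex connected spanning subgraph $H_3$ with*

$$c(H_3)\le2L+2k^2p-\gamma/2.\tag{6}$$

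**Proof:** Take $E(R)$, the edges underlying $D_B$, and the standard attachments of the unmatched clusters. For a matched pair $Q,Q'$, we use lists ending in $q'$ and $q$ respectively, so that the edge $qq'$ is shared.

*Case 1: $\{h_1,\dots,h_{k-1}\}\ne\{h'_1,\dots,h'_{k-1}\}$.* Use the lists $(h_1,\dots,h_{k-1},q')$ and $(h'_1,\dots,h'_{k-1},q)$. Relative to $a(Q)+a(Q')$, this saves $g(Q,Q')$.

*Case 2: the two sets are equal.* Start from the same lists, and either replace $h_{k-1}$ by $h_k$ or replace $h'_{k-1}$ by $h'_k$. The savings of these two options sum to

$$g(Q,Q')+(t_{k-1}+t'_{k-1}-c_{qq'}).$$

The bracket is non-negative, by the triangle inequality through a common $h_i$. The better option therefore saves at least $g(Q,Q')/2$.

In both cases, the first $k-1$ entries of the two lists form different sets. The cost bound follows from (5).

Remove a set $Z$ with $|Z|<k$. The set $B\setminus Z$ remains connected. Suppose that a component $A$ avoids it. By (N), $A$ does not lie within one cluster. So it lies within a matched pair $Q\cup Q'$ and contains $q$ and $q'$.

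By (N), $A\cap Q$ has $k-1$ neighbours in $(Q\setminus A)\cup B$. These lie in $Z$, and so they make up all of $Z$. The same holds for $A\cap Q'$. Hence $Z\subseteq B$ and $A=Q\cup Q'$. Then $Z$ is the set of the first $k-1$ entries of both lists, a contradiction. ∎

When $\gamma$ and $p$ are small, the clusters account for at most about half of the budget $2L$.

**Lemma 9** $\ \sum_Q a(Q)\le L+2k^2\gamma+3k^4p$.

**Proof:** Let $\pi_Q$ be the weight of the matched pair containing $Q$, or zero if $Q$ is unmatched. Then $\sum_Q\pi_Q=2\gamma$, and the greedy rule gives $g(Q,Q')\le\pi_Q+\pi_{Q'}$ for all pairs.

Put $\theta_Q=\pi_Q+3k^2p_Q$. Let $Q$ charge $(\tau(u)-\theta_Q)^+$ to each edge $uv$ with $v\in Q$ and $u\notin Q$. We check that the total charge on $uv$ is at most $c_{uv}$.

If $u\in B$, the charge is at most $(c_{qu}-p_Q)^+\le c_{uv}$. Suppose that $u$ is in a cluster $Q'$. If at most one of the two charges is positive, use Lemma 7. If both are positive, their sum is

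$$t_k+t'_k-\theta_Q-\theta_{Q'}\le c_{qq'}-p_Q-p_{Q'}\le c_{uv}.$$

Multiply by $x_{uv}$ and sum over the edges. Lemma 6, with $y_{(u,v)}=x_{uv}$, gives $L\ge\sum_Q(a(Q)-k^2\theta_Q)$. ∎

### 3.4 Adding a Tour

Let $D'$ consist of $D_B$ and the directed standard attachments of all clusters. Its in-degrees are at most $k$, and (5) gives

$$c(D')\le2L+2k^2p.\tag{7}$$

We first gather vertices near the core into sets of size $k$. We will later move arcs within these sets, so vertices of very large degree must be kept out of them. Put $M=600k^6$.

**Lemma 10** *We can find numbers $\rho(v)\geq 0$, $v\in B$, and pairwise disjoint sets of $k$ vertices, called* groups, *with distinct* centres *in $B$, such that:*

*(a) a group with centre $v$ lies within distance $\rho(v)$ of $v$;*

*(b) for every $v\in B$, some group $K_v$ lies within distance $3\rho(v)$ of $v$;*

*(c) the sum $\rho(B)=\sum_{v\in B}\rho(v)$ is at most $2\Delta+8k\,c(D')/M$;*

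*(d) if $u$ is in the group with centre $v$ and is incident with $m$ arcs of $D'$, then $m\rho(v)\le2(M+k)d(v)+5k\rho(v)$.*

**Proof:** Let $m_b$ be the out-degree of $b$ in $D'$, and let $o_b$ be the cost of its outgoing arcs. Call $b$ *light* if $m_b\le4k$, and *huge* if $m_b>M$. Since $D'$ has $k(n-k)$ arcs, at least $k$ vertices are light. Let $\lambda(b)$ be the radius of the smallest ball about $b$ containing $k$ light vertices. Then $\lambda(b)\le c_{bw}+\lambda(w)$ for all $w$.

Suppose that $b$ is not light. If at least half of its out-neighbours are light, then at least $m_b/2-k\ge m_b/4$ of them are at distance at least $\lambda(b)$. Otherwise, we average $\lambda(b)\le c_{bw}+\lambda(w)$ over the out-neighbours that are not light. In either case,

$$m_b\lambda(b)\le4o_b+2\sum_{(b,w)\in D',\ w\text{ not light}}\lambda(w).$$

Sum over the vertices $b$ that are not light. On the right, $\lambda(w)$ has coefficient at most $2k\le m_w/2$. Hence the sum on the left is at most $8c(D')$, and

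$$\sum_{b\text{ huge}}\lambda(b)\le8c(D')/M.\tag{8}$$

Let $v\in B$. If there are $k$ non-huge vertices within distance $2d(v)$ of $v$, let them form $X_v$ and put $\rho(v)=2d(v)$. Otherwise call $v$ *exceptional*, let $X_v$ be its $k$ nearest light vertices, and put $\rho(v)=\lambda(v)$.

An exceptional vertex $v$ that is not huge has a huge vertex $b$ within distance $d(v)$. Assign $v$ to $b$, and note that $\rho(v)\le d(v)+\lambda(b)$. At most $k-1$ vertices are assigned to any $b$. Otherwise, the one with largest $d(v)$ would have $k$ non-huge vertices within distance $2d(v)$. Allowing also for $b$ itself to be exceptional, (8) gives (c).

Scan $B$ in non-decreasing order of $\rho$. Make $X_v$ a group with centre $v$ if it is disjoint from the earlier groups. Properties (a) and (d) are immediate. Each $X_v$ meets a group whose centre $v'$ has $\rho(v')\le\rho(v)$, and this gives (b). ∎

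Call a cluster *absorbed* if it meets a group, and *free* otherwise. Let $B^*$ consist of $B$ and the absorbed clusters, and let $D^*$ be the part of $D'$ within $B^*$. Then $D^*$ is feasible on $B^*$. Indeed, if $A$ meets $B$ we use the arcs of $D_B$ entering $(A\cap B,Z)$, and otherwise we apply (N) to one cluster meeting $A$.

Put $\alpha=\sum_{Q\text{ free}}a(Q)$ and $\beta=c(D^*)$. By (5),

$$\kappa+\alpha+\beta\le2L+2k^2p.\tag{9}$$

In each group, choose two vertices as its *ports*, and call the other $k-2$ its *inner* vertices. The ports of a free cluster are $q_{s-1}$ and $q_s$ if $s\ge2$, and its only vertex if $s=1$.

**Lemma 11** *Suppose that there are at least two groups and free clusters in total. We can find a simple cycle $C$ whose vertices are the ports, on which ports of the same group or cluster are consecutive, and with*

$$c(C)\le\frac{\beta+L}{k}+\sum_{Q\text{ free}}t_1+\sigma_0+4\rho(B)+2p.$$

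**Proof:** Contract $R$ and apply Theorem 2 to $D^*$. One of the arborescences costs at most $\beta/k$. Add the star joining $v_0$ to the rest of $R$, and the edge $qh_1$ of each free cluster. This gives a connected graph containing $B^*$ and all representatives.

Match its odd degree vertices at cost at most $L/k$, and shortcut an Euler tour to one port of each group and free cluster. Insert each second port next to the first. An insertion costs at most twice the diameter of the group or cluster. There is at least one group, so $C$ has at least three vertices. ∎

If there is just one group and no free cluster, we take $C$ to be empty. Let $F$ consist of the following edges.

1. The edges of $E(R)$ and of $C$.
2. All edges within each group, and all edges between each $v\in B$ and $K_v$.
3. For each group, all edges between it and each cluster that meets it, and all edges between it and $R$ if $R$ meets it.
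4. For each free cluster, its attachment to $(\tilde h_1,\dots,\tilde h_{k-2},u,u')$, defined as follows.

In item 4, $u$ and $u'$ are the two neighbours of the cluster on $C$, ordered so that their attachment edges are edges of $C$. We put $\tilde h_i=h_i$ unless $h_i$ is a port. In that case, $\tilde h_i$ is an inner vertex of the same group. Since a group has $k-2$ inner vertices, the $\tilde h_i$ can be chosen distinct. They lie in $B^*$ and not on $C$.

We now move $D^*$ off the cycle and scale it down. Let $\varphi:B^*\to B^*$ send each port to a uniformly random inner vertex of its group, and fix all other vertices. Define

$$y=\left(1-\frac2k\right)\sum_{(u,v)\in D^*}\mathbb E\left[\chi^{(\varphi(u),\varphi(v))}\right],$$

discarding loops. This vector is used only in the analysis.

**Proposition 1** *The set $F$ and the vector $y$ satisfy the hypothesis of Lemma 1.*

**Proof:** Let $(A,Z)$ be an $R$-pair with $|Z|<k$. Put $W=V\setminus(A\cup Z)$, and suppose that no edge of $F$ joins $A$ to $W$.

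Each group is a clique of $F$ and is not contained in $Z$. It therefore meets exactly one of $A$ and $W$, which we call its *side*. Every vertex of $B^*$ is adjacent to all other vertices of some group. So a side that meets $B^*$ is the side of some group. In particular, since $\emptyset\ne R\setminus Z\subseteq W$, some group $K_W$ has side $W$. By item 3, every group meeting $R$ has side $W$.

*Step 1: some group has side $A$.* Suppose not. Then $A$ avoids $B^*$ and meets a free cluster $Q$. Consider the $k$ neighbours of $A\cap Q$ given by (N). Apart from $u$ and $u'$, they lie outside $A$, and hence in $Z$.

If $u$ or $u'$ is among these neighbours, follow $C$ from it, away from $Q$, to the first vertex outside $A$. This may be the starting vertex, and it lies in $Z$. The two walks stop no later than the two ports of $K_W$. They therefore end at distinct vertices of $C$ outside $Q$, and these differ from every $\tilde h_i$. Thus $|Z|\ge k$, a contradiction.

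Let $K_A$ be a group with side $A$.

*Step 2: $Z$ contains two vertices of $C$.* The cycle contains two vertex-disjoint paths between $K_A$ and $K_W$. Neither has an edge joining $A$ to $W$, so each meets $Z$. Writing $Z_0=Z\setminus V(C)$, we have $|Z_0|\le|Z|-2$.

*Step 3: the vector $y$ supplies the rest.* The digraph $D^*$ has $k$ vertex-disjoint paths from $R$ to $K_A$. Otherwise, by Menger's theorem, a set $Z'$ of fewer than $k$ vertices would meet all such paths. The vertices not reachable from $R\setminus Z'$ in $D^*-Z'$ would then form, with $Z'$, an $R$-pair violating (2).

The expected number of vertices that $\varphi$ sends to any given vertex is at most $1+\frac2{k-2}=\frac{k}{k-2}$. So, in expectation, at least $k-\frac{k}{k-2}|Z_0|$ of the paths have images avoiding $Z_0$.

Such an image avoids $Z$, since it contains no port. It starts in $R$ or in a group meeting $R$, and hence in $W$. It ends in $K_A\setminus Z\subseteq A$. It therefore uses an arc entering $(A,Z)$. Consequently,

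$$y(\delta^-(A,Z))\ge\frac{k-2}{k}\left(k-\frac{k}{k-2}|Z_0|\right)=k-2-|Z_0|\ge k-|Z|.\qquad∎$$

Let $H_4$ be the completion of $F$.

**Lemma 12** *The graph $H_4$ is $k$-vertex connected, and*

$$c(H_4)\le\left(2-\frac1{k^2}\right)L+6k^3(p+\eta)+2k\gamma+5000k^6\Delta+\frac{0.08}{k^2}\,c(D').\tag{10}$$

**Proof:** By Proposition 1 and Lemma 1, it suffices to bound $c(F)+cy$.

Item 2 costs at most $(k^2+3k)\rho(B)$. In item 3, each group is joined to at most $k$ sets, and each set to at most $k$ groups. Each joining uses at most $k^2$ edges, whose costs are at most the sum of the two diameters. So item 3 costs at most $2k^3\rho(B)+k^3(p+\sigma_0)$.

Ignore for the moment the replacement of ports by inner vertices. Then $y$ costs $(1-\frac2k)\beta$, and the edges of item 4 that are not in $C$ cost at most

$$\sum_{Q\text{ free}}\bigl(a(Q)-t_{k-1}-t_k\bigr)+k^2p.$$

Each replaced end of an arc or edge corresponds to a distinct end of an arc of $D'$ at a port. It moves by at most $2\rho(v)$, where $v$ is the centre of the group. By Lemma 10(d), the replacements add at most $8(M+k)\Delta+20k\rho(B)$.

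Add these bounds to $\kappa$ and the bound of Lemma 11. Using $t_1\le t_{k-1}$, $t_k\ge a(Q)/k^2$ and $k\ge3$, we get

$$c(H_4)\le\Lambda+(k^3+k^2+2)p+(k^3+1)\sigma_0+6k^3\rho(B)+8(M+k)\Delta,$$

where

$$
\begin{aligned}
\Lambda&=\kappa+\left(1-\frac1k\right)\beta+\left(1-\frac1{k^2}\right)\alpha+\frac Lk\\
&=\left(1-\frac1k\right)(\kappa+\alpha+\beta)+\frac\kappa k+\left(\frac1k-\frac1{k^2}\right)\alpha+\frac Lk.
\end{aligned}
$$

By (9), Lemma 9 and $\kappa\le k\sigma_0$,

$$\Lambda\le\left(2-\frac1{k^2}\right)L+(3k^3+2k^2)p+\sigma_0+2k\gamma.$$

The total coefficients of $p$ and of $\sigma_0$ are each at most $6k^3$, and $\sigma_0\le\eta$. Finally, Lemma 10(c) and $M=600k^6$ give

$$6k^3\rho(B)+8(M+k)\Delta\le5000k^6\Delta+\frac{0.08}{k^2}\,c(D').\qquad∎$$

## 4 Integrality Gap and Approximation Algorithm

We now combine the four bounds.

**Theorem 4** *Let $k\ge3$, and let $G$ be a complete graph on more than $k$ vertices with metric edge costs. One of $H_1,H_2,H_3,H_4$ costs at most $(2-\varepsilon_k)L$, where $\varepsilon_k=10^{-5}k^{-10}$. Hence the integrality gap of LP (1) for metric kVC is at most $2-\varepsilon_k$.*

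**Proof:** Write $\varepsilon=\varepsilon_k$, and suppose that $H_1$, $H_2$ and $H_3$ all cost more than $(2-\varepsilon)L$. By (3), (4) and (6),

$$p+\eta<\varepsilon L,\qquad \omega<4k\varepsilon L,\qquad \gamma<(2+4k^2)\varepsilon L\le5k^2\varepsilon L.$$

Lemma 5 gives $\Delta\le(4k^2+2k)\varepsilon L\le5k^2\varepsilon L$, and (7) gives $c(D')\le3L$. Substituting in (10),

$$
\begin{aligned}
c(H_4)&\le\left(2-\frac1{k^2}+\frac{0.24}{k^2}+(16k^3+25000k^8)\varepsilon\right)L\\
&\le\left(2-\frac1{2k^2}\right)L\ \le\ (2-\varepsilon)L.\qquad∎
\end{aligned}
$$

The proof leads to the following algorithm.

**Input:** An integer $k\ge3$ and a complete graph on more than $k$ vertices with metric edge costs.

**Output:** A simple $k$-vertex connected spanning subgraph.

**A0.** Choose $R$ as in Section 3.1. Find a minimum cost feasible arc set $D$, and delete redundant arcs.

**A1.** Form $H_1$ from $E(R)$ and the edges underlying $D$.

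**A2.** Choose $U$ as in Lemma 4. Complete $E(R)\cup\{vw(v):v\in U\}$ to obtain $H_2$.

**A3.** Find the pendant clusters and match them greedily. Form $H_3$ as in Lemma 8.

**A4.** Find the groups, the cycle $C$ and the edge set $F$ of Section 3.4. Complete $F$ to obtain $H_4$.

**A5.** Return the cheapest of $H_1,H_2,H_3,H_4$.

**Theorem 5** *For every $k\ge3$, the above algorithm is a deterministic $(2-10^{-5}k^{-10})$-approximation algorithm for metric kVC. Its running time is polynomial in the input size, with $k$ part of the input.*

**Proof:** The four graphs are $k$-vertex connected by Lemmas 2, 4, 8 and 12. Since $L$ is at most the optimal value, Theorem 4 gives the guarantee.

The algorithm applies Theorem 3 three times. Redundant arcs are detected by maximum flow computations. The remaining work consists of one minimum cost arborescence, one minimum cost perfect matching, and greedy scans. All of these take time polynomial in the input size, since $k<n$. ∎

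We do not obtain an improvement over 2 that is independent of $k$, and we do not treat the non-uniform requirements of [2]. The exchange argument of Section 3.2 relies on the integrality in Theorem 3, which requires the same connectivity at every vertex.

## References

[1] V. Auletta, Y. Dinitz, Z. Nutov, D. Parente, A 2-approximation algorithm for finding an optimum 3-vertex-connected spanning subgraph, Journal of Algorithms 32 (1999) 21-30.

[2] S. Boyd, A. Cameron, Integrality Gap and Approximation Algorithm for the Multi-survivable Network Design Problem, Technical Report TR-2009-03, University of Ottawa, 2009.

[3] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, 1976.

[4] A. Frank, Rooted k-connections in digraphs, Discrete Applied Mathematics 157 (2009) 1242-1254.

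[5] A. Frank, T. Jordán, Minimal edge-coverings of pairs of sets, Journal of Combinatorial Theory B 65 (1995) 73-110.

[6] A. Frank, É. Tardos, An application of submodular flows, Linear Algebra and its Applications 114/115 (1989) 329-348.

[7] G.N. Frederickson, J. Ja'Ja', On the relationship between the biconnectivity augmentation and travelling salesman problems, Theoretical Computer Science 19 (1982) 189-201.

[8] F. Hommelsheim, J. Kollenberg, Breaking the Factor-Two Barrier for Bounded-Cost Weighted Two-Edge-Connected Spanning Subgraph, arXiv:2612.07810, 2026.

[9] S. Khuller, B. Raghavachari, Improved approximation algorithms for uniform connectivity problems, Journal of Algorithms 21 (1996) 434-450.

[10] G. Kortsarz, Z. Nutov, Approximating node connectivity problems via set covers, Algorithmica 37 (2003) 75-92.

[11] N. Kumar, C. Swamy, Almost Tight Additive Guarantees for k-Edge-Connectivity, arXiv:2506.20906, 2025.

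[12] Z. Nutov, A (4+ε)-approximation for k-connected subgraphs, arXiv:1901.07246, 2019.

[13] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003 (Chapters 29 and 53).

[14] D.B. Shmoys, É. Tardos, K. Aardal, Approximation algorithms for facility location problems, Proc. 29th ACM Symposium on Theory of Computing (1997) 265-274.

[15] L.A. Wolsey, Heuristic analysis, linear programming and branch and bound, Mathematical Programming Study 13 (1980) 121-134.
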